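# The Cost of Robustness in Nominal Bellman Steps: The Exponent 1/4 for Entropy Models, and a Lower Bound for Every Nontrivial Divergence Model

Claude

*Autonomous unpublished manuscript*

Nilim and El Ghaoui showed that, with likelihood or entropy uncertainty, a robust Bellman step costs only a logarithmic factor more than a nominal one. Their comparison assumes that both steps read the transition matrix entry by entry. We ask how many products with the nominal matrix are needed to compute a robust step to accuracy $\epsilon$, for a fixed uncertainty level and values in $[0,1]$.

For the entropy model, the worst-case number is $\epsilon^{-1/4}$, up to logarithmic factors. If all nonzero probabilities are at least $e^{-L}$, it is $\min\{\sqrt L,\epsilon^{-1/4}\}$, up to powers of $\log(1/\epsilon)$. The lower bound covers adaptive randomized algorithms. Under the min-plus convolution conjecture, the entropy step at high accuracy also needs essentially quadratic time for circulant matrices given by their log-probabilities.

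We then consider all $\varphi$-divergence models that preserve the zeros of the nominal matrix. Apart from mixtures of the nominal and worst-case criteria, every such model needs $\Omega(\log^2(1/\epsilon))$ products. The likelihood model attains this bound. Among nontrivial power divergences, the cost jumps from $\log^2(1/\epsilon)$ to a power of $1/\epsilon$ exactly at the entropy model.

*Subject classifications:* dynamic programming: Markov, finite state; programming: robustness; analysis of algorithms: lower bounds.

## Notation

For a probability vector $f$, we write $\mathbf E_f\,g(v)=\sum_j f_jg(v_j)$ and $v_{\max}(f)=\max\{v_j:f_j>0\}$. For matrices, $\langle G,Z\rangle=\sum_{ij}G_{ij}Z_{ij}$. The Frobenius distance from $G$ to the matrices of rank at most $k$ is $e_k(G)$. Throughout, $\Lambda=\log(1/\epsilon)$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the uncertainty model and may change from line to line.

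## 1. Introduction

The robust dynamic programming algorithm of Nilim and El Ghaoui (2005) and Iyengar (2005) replaces each expectation in the Bellman recursion by a worst-case expectation. For likelihood and entropy sets, Nilim and El Ghaoui evaluate it by bisection, in $O(n\log(1/\epsilon))$ operations per row when there are $n$ states. They conclude that robustness is nearly free.

In large models, however, the nominal step is often not performed row by row. With additive noise it is a convolution. If the $k$ storms in the aircraft routing problem of Nilim and El Ghaoui evolve independently, the weather matrix has $4^k$ entries but can be applied in $O(k2^k)$ operations. Bisection does not inherit these savings, because each row has its own dual variables. To be nearly free whatever the structure, a robust step would have to reduce to a few nominal steps. We determine how far such a reduction can go.

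Work on fast robust steps has concentrated on explicitly given rows. The closest results are those of Ho, Petrik and Wiesemann (2022, 2026), who obtain logarithmic overheads for several divergence sets, even when actions are coupled. For norm balls, Derman et al. (2021) turn robustness into regularization, but their perturbed rows need not be probability vectors. The entropy step evaluates the entropic value-at-risk of Ahmadi-Javid (2012). Hau et al. (2023) approximate that quantity using a grid of exponential moments, an approach that takes about $1/\epsilon$ products here. Megow et al. (2026) study linear measurements of a distribution for a different robust problem, optimal search. We know of no published lower bound on the number of nominal products in a robust step.

We borrow several tools. The product model comes from numerical linear algebra (Sun et al. 2021), and the Gaussian conditioning argument of §3 is standard there (Simchowitz et al. 2018). The relation between exponential and Gaussian kernels used in §4 also underlies the positive features of Choromanski et al. (2021). The exponential sums of §6 are classical (Beylkin and Monzón 2010).

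## 2. Problem Setup

### 2.1. Nominal and Robust Steps

Let $F$ be the nominal transition matrix, with one row for each state-action pair. An uncertainty model assigns to each row $f$ a set $\mathcal P(f)$ of probability vectors. Given $v\in[0,1]^n$, the *robust step* consists of computing

$$\sigma(f,v)=\sup\{p^Tv:p\in\mathcal P(f)\}$$

for every row $f$.

An algorithm knows $v$ and the positions of the zeros of $F$. It learns more only through exact *products* $Fx$ or $F^Ty$, with real vectors that it may choose adaptively and at random. All other computation is free.

Let $Q(\epsilon)$ be the least number of products that suffices, on instances of every size, to compute all entries of the robust step within $\epsilon$ with probability at least $2/3$. Let $Q(\epsilon,L)$ be the same quantity when all nonzero entries of $F$ are known to be at least $e^{-L}$. Thus $Q(\epsilon)=Q(\epsilon,\infty)$.

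We also consider the control problem with horizon $N$ and time-varying uncertainty. Its recursion is

$$v_N=c_N,\qquad v_t(i)=\min_a\big(c_t(i,a)+\sigma(f_i^a,v_{t+1})\big).\tag{1}$$

Costs lie in $[0,1]$ and may depend on the stage. Some rows may be declared certain, meaning $\mathcal P(f)=\{f\}$. Let $Q_N(\epsilon)$ be the number of products needed to compute the single number $v_0(i_0)$ within $\epsilon$, with probability at least $2/3$. Without uncertainty, $N$ products suffice.

### 2.2. Divergence Models

Fix $\beta>0$ and a closed convex function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$. The associated *divergence model* (see Ben-Tal et al. 2013) is

$$\mathcal P(f)=\{(f_jr_j)_j:\ r\ge0,\ \mathbf E_f\,r=1,\ \mathbf E_f\,\varphi(r)\le\beta\}.\tag{2}$$

Under this definition, nature preserves the zeros of $f$. The class contains the following models of Nilim and El Ghaoui:

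- the likelihood model, $\varphi(r)=r-1-\log r$;
- the entropy model, $\varphi(r)=r\log r-r+1$;
- the constrained ellipsoidal model, $\varphi(r)=(r-1)^2$;
- the interval models $af\le p\le bf$ with $0\le a<1<b<\infty$, where $\varphi$ is zero on $[a,b]$ and infinite elsewhere.

Call a model *trivial* if, for some $a\in[0,1]$ and all $f,v$,

$$\sigma(f,v)=a\,f^Tv+(1-a)v_{\max}(f).$$

A trivial model needs at most one product.

Every divergence model satisfies $Q(\epsilon)=O(1/\epsilon)$. Indeed, Jensen's inequality shows that $\sigma(f,v)$ depends only on the law of $v$ under $f$. We can therefore round $v$ to a grid of mesh $\epsilon$ and multiply $F$ by the indicators of the level sets.

### 2.3. Main Results and Outline

For fixed $\varphi$ and $\beta$, and as $\epsilon\to0$, we obtain the following bounds.

| Model | $Q(\epsilon)$ | Theorem |
|---|---|---|
| Entropy | $\epsilon^{-1/4+o(1)}$ | 1 |
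| Every nontrivial divergence model | $\Omega(\Lambda^2)$ | 3(a) |
| Constrained ellipsoidal, interval | $\epsilon^{-\Theta(1)}$ | 3(b) |
| Likelihood | $\Theta(\Lambda^2)$ | 4 |

The two directions of the Kullback–Leibler divergence have the same bisection cost, yet their costs in nominal steps are exponentially far apart. The hard entropy instances contain very small probabilities, with Gaussian-like decay. Theorem 1 shows that very small probabilities are necessary.

Section 3 proves the lemma behind the product lower bounds. Section 4 treats entropy models, including a conditional lower bound on running time (Theorem 2). Section 5 treats general divergence models, and §6 the power divergences.

## 3. Estimation from Products

**Lemma 1.** *Let $G$ be a known $I\times J$ matrix. Suppose an algorithm makes at most $k$ products with an unknown $Z\in[1,2]^{I\times J}$ or its transpose.*

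*(a) If, for every $Z$, it estimates $\langle G,Z\rangle$ within $\delta$ with probability at least $2/3$, then $\delta\ge c\,e_k(G)/\sqrt{\log(2IJ)}$.*

*(b) If, for every $Z$, it estimates all $I$ sums $\sum_jG_{ij}Z_{ij}$ within $\delta$ with probability at least $2/3$, then $\delta\ge c\,e_k(G)/\sqrt{I\log(2IJ)}$.*

**Proof.** Let $Z_{ij}=3/2+\eta W_{ij}$, with independent standard Gaussians $W_{ij}$. Choose $\eta=c/\sqrt{\log(2IJ)}$ so that $Z$ leaves the box with probability at most $1/20$. Run the algorithm on $Z$, stopping it after $k$ products, and condition on its random choices.

A product $Zx$ reveals the inner products of $W$ with all matrices $ax^T$. A product $Z^Ty$ does the same for all matrices $yb^T$. Let $\mathcal V$ be the span of these matrices at termination. Every member of $\mathcal V$ has rank at most $k$.

Each query is determined by the preceding answers. By induction on the queries, the conditional law of $W$ given all answers is Gaussian, with covariance the projection onto $\mathcal V^\perp$. Hence $\langle G,Z\rangle$ is conditionally Gaussian, with standard deviation at least $\eta e_k(G)$. Any estimate is within $\delta$ of it with probability at most $\delta/(\eta e_k(G))$. This proves (a).

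For (b), multiply the rows of $G$ by independent random signs, which leaves $e_k(G)$ unchanged. Add the $I$ estimates with the same signs. When every error is at most $\delta$, Chebyshev's inequality bounds the total error by $4\delta\sqrt I$ with probability at least $15/16$. Now apply the preceding probability bound for each choice of signs. □

## 4. Entropy Models

We use the dual formula of Nilim and El Ghaoui (2005, §6.2):

$$\sigma(f,v)=\inf_{s>0}\frac{\beta+\log\mathbf E_f\,e^{sv}}{s}.\tag{3}$$

The objective is a convex function of $\lambda=1/s$.

**Theorem 1 (Cost of the Entropy Step).** *For the entropy model with fixed $\beta>0$, all sufficiently small $\epsilon$, and all sufficiently large $L\le\infty$,*

$$c\min\{\sqrt L,\ \epsilon^{-1/4}\Lambda^{-1/8}\}\ \le\ Q(\epsilon,L)\ \le\ C\Big(\Lambda^2+\min\{\sqrt L\,\Lambda^{3/2},\ \epsilon^{-1/4}\Lambda^{3/4}\}\Big).$$

*The lower bound holds with one action and $F>0$. The upper bound is achieved by a deterministic, nonadaptive algorithm that does not use $F^T$.*

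We prove the lower bound in §4.1 and the upper bound in §§4.2–4.3.

### 4.1. Lower Bound

We construct a diagonal rescaling of $Z$ whose robust step reveals the part of $Z$ near its diagonal.

Let $R$ be a large integer. The states are $0$ and the elements of $\mathcal I=\{R+1,\dots,2R\}$. For $i,j\in\mathcal I$, put

$$v_0=0,\qquad v_j=\frac j{2R},\qquad s_i=4Ri,\qquad F_{ij}=\frac{\beta}{s_i}\,e^{-i^2-j^2}Z_{ij}.$$

The remaining mass of row $i$ goes to state $0$, and row $0$ is uniform. For large $R$, all entries exceed $e^{-9R^2}$. One product with $Z$ determines column $0$ of $F$. After that, each product with $F$ or $F^T$ can be simulated by one product with $Z$ or $Z^T$.

Since $s_iv_j=2ij$, we have

$$F_{ij}e^{s_iv_j}=\frac\beta{s_i}G_{ij}Z_{ij},\qquad G_{ij}:=e^{-(i-j)^2}.$$

The off-diagonal entries in each row of $G$ sum to less than $4/5$. Thus all eigenvalues of $G$ exceed $1/5$, and

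$$U_i:=\sum_jG_{ij}Z_{ij}\in[1,4].$$

Put $s=s_i+u$ with $|u|\le4$. Because $|v_j-v_i|=|i-j|/(2R)$,

$$\sum_jG_{ij}Z_{ij}e^{uv_j}=U_ie^{uv_i}+O(1/R).$$

Also, $s_i=\Theta(R^2)$ and $F_{i0}=1-O(e^{-R^2})$. Uniformly in $i$, $u$ and $Z$, the objective of (3) for row $i$ is therefore

$$\frac\beta{s_i}+\frac\beta{s_i^2}\Big(U_ie^{uv_i}-u+O(1/R)\Big).$$

The function $U_ie^{uv_i}-u$ is minimized at $u=-\log(v_iU_i)/v_i\in(-3,3)$. Its values at $\pm4$ exceed its minimum by at least a positive constant. By convexity in $1/s$, the global minimum in (3) occurs in the range $|u|\le4$ when $R$ is large. Consequently,

$$\sigma(f_i,v)=\frac\beta{s_i}+\frac\beta{s_i^2}\left(\frac{1+\log(v_iU_i)}{v_i}+O(1/R)\right).\tag{4}$$

By (4), an $\epsilon$-accurate robust step determines every $U_i$ within $O(\epsilon R^4+1/R)$. Suppose it uses at most $R/2-1$ products. Since $e_k(G)\ge\sqrt{R/2}/5$ for $k\le R/2$, Lemma 1(b) gives

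$$\epsilon R^4+1/R\ge c/\sqrt{\log R}.$$

This fails for $R=\lfloor c'\min\{\sqrt L,\epsilon^{-1/4}\Lambda^{-1/8}\}\rfloor$, when $c'\le1/3$ is a small constant and $R$ is large. The lower bound follows. □

The example has $n=R+1$ states. Its robust step thus needs about half of the $n$ products that would reveal the whole matrix.

### 4.2. Approximation of Exponentials

For the upper bound, we need a small space of functions that approximates the exponentials in (3) for all rows at once.

**Lemma 2.** *Let $\epsilon$ be small, $S\in[\beta/6,1/\epsilon]$, $D\in(0,1]$ and $\rho=\epsilon S^2/8$. There is a linear space of functions, of dimension*

$$O\Big(\min\big\{\Lambda+\sqrt{\Lambda SD},\ \Lambda/\sqrt{\epsilon S}\big\}\Big),\tag{5}$$

*that contains, for every $s\in[S,2S]$ and $\mu\in\mathbf R$, a function $\psi_{s,\mu}$ with the following properties. Writing $y=x-\mu$,*

$$\psi_{s,\mu}(x)\ge e^{sy}\quad\text{for }y\le D,\tag{6}$$

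$$\psi_{s,\mu}(x)\le e^{sy}+\epsilon^2\big(1+e^{(s+\rho)y}\big)\quad\text{for all }y.\tag{7}$$

**Proof.** Put $T=20\Lambda$. We will use $\rho\le S/8$ and $e^{sy}\le1+e^{(s+\rho)y}$.

*Step (a): a building block.* Take $Y\ge T/S$, and $h>0$ such that $Y/h$ is an integer. Set $w^2=Y/S$, $\gamma(u)=e^{-u^2/(2w^2)}$ and $P=16Y$. For $a\in h\mathbf Z$, define

$$W_a(x)=\sum_{l\in\mathbf Z}e^{SlP/2}\gamma(x-a-lP).$$

Since $W_{a+P}=e^{-SP/2}W_a$, these functions span a space of dimension at most $16Y/h$. This space does not depend on $s$ or $\mu$.

Given an interval $\mathcal J\subseteq[-2Y,2Y]$, put

$$U=(h\mathbf Z-\mu-sw^2)\cap\mathcal J,\qquad\theta(y)=\sum_{u\in U}\gamma(y-u).$$

Then $|U|\le5Y/h$. Completing the square shows that the space contains

$$\Phi(x):=\sum_{u\in U}e^{su+s^2w^2/2}\,W_{u+\mu+sw^2}(x)=\sum_{l\in\mathbf Z}e^{SlP/2}e^{s(y-lP)}\theta(y-lP).$$

A term with $l\ge1$ is at most $|U|e^{sy}e^{-8SYl}$. For every $z$ and every $u\in U$,

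$$e^{sz}\gamma(z-u)\le e^{su+s^2w^2/2}\le e^{6SY}.$$

Hence a term with $l\le-1$ is at most $|U|e^{6SY-8SY|l|}$. Summing over $l\ne0$ gives

$$0\le\Phi(x)-e^{sy}\theta(y)\le2|U|e^{-2SY}(1+e^{sy}).\tag{8}$$

*Step (b): one fine block.* Take any $Y=Y_0\ge T/S$, with

$$h=Y/\lceil\sqrt{TSY}\rceil,\qquad\mathcal J=[-2Y,2Y].$$

Then $h\le w/\sqrt T$. Put $\kappa=h/(w\sqrt{2\pi})\le1$.

By Poisson summation, $\kappa\sum_u\gamma(y-u)=1+O(e^{-T})$ when $u$ runs over the entire shifted lattice. For $|y|\le Y$, the points outside $\mathcal J$ contribute $O(\gamma(Y))=O(e^{-T/2})$. Since $|U|\le10SY$, the coefficient on the right of (8) is $O(e^{-T})$. Finally, $e^{sy}\le e^{-T}$ for $y<-Y$.

It follows that $\psi_0=(1+\epsilon^3)\kappa\Phi+\epsilon^3$ satisfies

$$\psi_0(x)\ge e^{sy}\quad(y\le Y_0),\qquad\psi_0(x)\le e^{sy}+O(\epsilon^3)(1+e^{sy})\quad(y\in\mathbf R).$$

Including the constant function, we have used $O(\sqrt{TSY_0})$ dimensions. The choice $Y_0=\max\{D,T/S\}$ proves the first bound in (5).

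*Step (c): coarse blocks.* For the second bound, take $Y_0=T/\rho$ instead. The fine block then has dimension $O(\Lambda/\sqrt{\epsilon S})$.

To cover $Y_0<y\le1$, add a block for each $Y=2^jY_0$ with $j\ge1$ and $Y<2$. There are $O(\Lambda)$ such blocks. In each, set

$$h=Y/\lceil\sqrt{2S/\rho}\rceil\le Y/4,\qquad\mathcal J=[Y/4,2Y],\qquad\tau=\rho Y/16.$$

Each block has dimension $O(1/\sqrt{\epsilon S})$.

Every $y\in[Y/2,Y]$ is within $h/2$ of a point of $U$, and $h^2/(8w^2)\le\tau$. Thus $e^\tau\Phi(x)\ge e^{sy}$ on this interval. In the other direction, for all $y$ and all $u\in U$,

$$e^\tau\gamma(y-u)e^{-\rho y}\le e^{\tau-\rho u+\rho^2w^2/2}\le e^{-\rho Y/8}\le e^{-T/4}=\epsilon^5.$$

Combining this with (8) and $|U|=O(\epsilon^{-1/2})$ gives

$$0\le e^\tau\Phi(x)\le\epsilon^4\big(1+e^{(s+\rho)y}\big).$$

The sum of $\psi_0$ and the functions $e^\tau\Phi$ therefore satisfies (6) and (7). □

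### 4.3. Algorithm and Complexity

*Step 1.* For every power of two $S\in[\beta/6,1/\epsilon]$, form the space of Lemma 2 with $D_S=\min\{1,L/S\}$. For each function $g$ in a basis, compute the product $F\,(g(v_j))_j$.

*Step 2.* For each row $f$, return the infimum of the numbers $\mu$ for which there are $S$ and $s\in[S,2S]$ with

$$v_{\max}(f)-\mu\le D_S,\qquad\mathbf E_f\,\psi_{s,\mu}(v)\le e^{-\beta}.\tag{9}$$

By linearity, Step 2 needs no further products.

If (9) holds, then (6) gives $\mathbf E_fe^{s(v-\mu)}\le e^{-\beta}$. Hence $\mu\ge\sigma:=\sigma(f,v)$, by (3).

Conversely, let $\mu_0=\sigma+\epsilon$. By (3), some $\lambda>0$ satisfies $\mathbf E_fe^{(v-\mu_0)/\lambda}\le e^{-\beta}$. Since $v\ge0$ and $\mu_0\le2$, we have $\lambda\le2/\beta$. Put

$$s=\frac1{\lambda+\epsilon}\in[\beta/3,1/\epsilon],\qquad\delta=\epsilon s,\qquad\mu=\mu_0+(\beta+1)\epsilon,$$

and choose $S$ with $s\in[S,2S]$. Then $s\lambda=1-\delta$ and $(s+\rho)\lambda\le(1+\delta)(1-\delta)\le1$. Jensen's inequality yields

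$$\mathbf E_fe^{s(v-\mu)}\le e^{-\beta-\delta},\qquad\mathbf E_fe^{(s+\rho)(v-\mu)}\le1.$$

The first inequality implies $s(v_{\max}(f)-\mu)\le L$. As $\mu\ge0$, the first condition in (9) follows. By (7) and $\delta\ge\beta\epsilon/3$, for small $\epsilon$ we also have

$$\mathbf E_f\psi_{s,\mu}(v)\le e^{-\beta-\delta}+2\epsilon^2\le e^{-\beta}.$$

The output thus lies in $[\sigma,\sigma+(\beta+2)\epsilon]$. Dividing $\epsilon$ by $\beta+2$ gives the required accuracy.

It remains to sum (5) over the $O(\Lambda)$ values of $S$. Using $SD_S\le L$ gives $O(\Lambda^2+\Lambda^{3/2}\sqrt L)$. Alternatively, use the first bound in (5) for $S\le\sqrt{\Lambda/\epsilon}$, with $D_S\le1$, and the second for larger $S$. The resulting geometric sums give $O(\Lambda^2+\Lambda^{3/4}\epsilon^{-1/4})$. This completes the proof of Theorem 1. □

### 4.4. Circulant Matrices

A similar obstruction appears when the matrix is fully known. The max-plus convolution of $a,b\in\{0,\dots,W\}^n$ is the sequence $d_k=\max_{l+j=k}(a_l+b_j)$. The min-plus convolution conjecture states, in equivalent form, that it cannot be computed in time $O(n^{2-\gamma}\operatorname{polylog}W)$ for any $\gamma>0$ (Cygan et al. 2019).

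**Theorem 2.** *Fix $\beta>0$. Consider circulant matrices $F_{kl}\propto e^{-E(k-l)}$, where the integers $E(\cdot)$ and the entries of $v$ are given with $O(\Lambda)$ bits. Under the min-plus convolution conjecture, there is no $\gamma>0$ for which the entropy step can be computed within $\epsilon$ in time $O(n^{2-\gamma}\Lambda^{O(1)})$.*

For these matrices, the fast Fourier transform computes the nominal step within $\epsilon$ in time $n\operatorname{polylog}(n/\epsilon)$.

**Proof.** Given $a,b$, let $S=(nW)^2$, which we may assume large. Use the state space $\mathbf Z_{4n}$. For $0\le l,j<n$, set

$$v_l=e^{a_l/W-1},\qquad E(n+j)=\lceil Se^{-b_j/W}\rceil.$$

All other entries of $v$ are zero. Set $E(0)=0$, and let all remaining values of $E$ be $3S$. The normalizing constant of $F$ then lies in $[1,2]$.

Let $f$ be row $n+k$, where $0\le k\le2n-2$. Define

$$s^*:=\min_{0\le l<n}\frac{E(n+k-l)}{v_l}=Se^{1-d_k/W}\big(1+O(1/S)\big).$$

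Every nonzero $v_l$ is at least $1/e$. At $s=s^*-e\log(nS)$, we therefore have $\mathbf E_fe^{sv}\le1+1/S$. For every $s>0$, nonnegativity of $v$ and the term attaining $s^*$ give

$$\log\mathbf E_fe^{sv}\ge(s-s^*-2)_+/e.$$

For large $S$, formula (3) now implies

$$\frac\beta{s^*+2}\le\sigma(f,v)\le\frac{\beta+1/S}{s^*-e\log(nS)}.$$

Take $\epsilon=S^{-2}$. Rounding $v$ to this accuracy changes $\sigma$ by at most $\epsilon$. The robust step thus determines $d_k/W$ within $O(S^{-1}\log S)=o(1/W)$, and so determines every integer $d_k$. The reduction takes time $n\operatorname{polylog}(nW)$. □

## 5. General Divergence Models

We next ask whether another divergence could make robustness cheaper. Say that $\varphi$ has *power growth* if $\liminf_{r\to\infty}\varphi(r)/r^\alpha>0$ for some $\alpha>1$. The ellipsoidal and interval models have this property.

**Theorem 3 (Universal Lower Bound).** *For every nontrivial model (2), there are $c,C>0$ such that the following hold whenever $N\ge2$ and $\epsilon\le cN^{-C}$.*

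*(a) $Q(\epsilon)\ge c\Lambda^2$ and $Q_N(\epsilon)\ge cN\Lambda^2$.*

*(b) If $\varphi$ has power growth, then $Q(\epsilon)\ge c\,\epsilon^{-c}$ and $Q_N(\epsilon)\ge cN\epsilon^{-c}$.*

*The bounds hold with a single action.*

The proof occupies the rest of this section.

### 5.1. Reduction to Singular Values

The first lemma describes the effect of adding a little probability mass to a suitable two-point row. It is proved in Appendix A.

**Lemma 3.** *For a nontrivial model, there are numbers $z_0,z_1,z_2,\sigma_0$ and $q\ge1$, positive weights $w_1,w_2$ with sum one, and a convex function $g$ with the following properties.*

*(i) The domain of $g$ is $\mathcal D=\mathbf R$ under power growth, and $\mathcal D=(-\infty,z_0]$ otherwise. On $(-\infty,z_0]$, the function $g$ is Lipschitz and not affine. On $\mathcal D$, its slopes grow at most polynomially.*

*(ii) Suppose $f$ puts masses $u_j$, with sum $t$, on states whose values are $y_j\in\mathcal D\cap[-B,B]$. Suppose it puts the remaining masses $(1-t)w_1$ and $(1-t)w_2$ on states with values $z_1$ and $z_2$. If $B\ge1$ and $tB^q\le c$, then*

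$$\Big|\sigma(f,v)-\sigma_0-\sum_ju_jg(y_j)\Big|\le C(tB^q)^2.$$

Call a pair $(K,B)$, with $B\ge2$, *attainable* if there are maps $\ell_i(x)=s_ix+b_i$, $i\le I$, and points $x_j$, $j\le J$, such that:

- $s_i>0$, and $I$, $J$, $s_i$, $1/s_i$, $|b_i|$, $|x_j|$ are all at most $B$;
- $\ell_i(x_j)\in\mathcal D$ for all $i,j$;
- the matrix $\big(g(\ell_i(x_j))\big)$ has $K$ singular values of size at least $1/B$.

**Lemma 4.** *Let $(K,B)$ be attainable, $N\ge2$ and $\epsilon\le(NB)^{-C}$. Then*

$$Q_N(\epsilon)\ge\lfloor N/2\rfloor(K-2)-3,\qquad Q(\epsilon)\ge K-5.$$

**Proof.** Let $M=\lfloor N/2\rfloor$. For $1\le m\le M$, introduce *sources* $(m,i)$ and *targets* $(m,j)$. Give each source two private states, its *anchors*.

The nominal transition probabilities from sources to targets form the matrix $\eta Z$, where $Z\in[1,2]^{MI\times MJ}$ and $\eta$ is small. Each source divides its remaining mass between its anchors in the ratio $w_1:w_2$. Targets and anchors move to a uniformly random source, and their rows are certain. The process starts at a target.

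Costs are incurred only at times $2,4,\dots,2M$. At time $2\tau$, they are as follows:

- Target $(m,j)$ costs $x_j$ if $m=\tau$, and $x_1$ otherwise.
- Anchor $k$ of source $(m,i)$ costs $\ell_i^{-1}(z_k)$ if $m=\tau$, and $\ell_1^{-1}(z_k)$ otherwise.

These costs are $O(B^2)$ in absolute value. A common affine rescaling puts them in $[0,1]$, at the expense of a factor $O(B^2)$ in accuracy.

All targets and anchors have the same continuation value. By (1), the optimal value is the average over sources of $\sum_\tau\sigma(f,c_{2\tau})$. The map $v\mapsto\sigma(f,v)$ commutes with increasing affine transformations of the values. Applying Lemma 3 to each term gives

$$v_0(i_0)=\text{a known constant}+\frac\eta{MI}\langle\widehat G,Z\rangle+O\big(\eta^2(MB)^{C}\big).\tag{10}$$

To describe $\widehat G$, put $G_{ij}=g(\ell_i(x_j))/s_i$. The entry of $\widehat G$ in row $(m,i)$ and column $(m',j)$ is

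$$\begin{cases}G_{ij}+(M-1)G_{11},&m=m',\\ G_{i1}+G_{1j}+(M-2)G_{11},&m\ne m'.\end{cases}$$

Subtract from $\widehat G$ the matrix given everywhere by the second expression, which has rank at most two. The result is block diagonal, and each block differs from $G$ by a matrix of rank at most two. Hence $\widehat G$ has at least $M(K-2)-2$ singular values of size at least $B^{-2}$.

After computing $Z\mathbf 1$, we can simulate each product with $F$ or $F^T$ by one with $Z$ or $Z^T$. If $M(K-2)-4$ products sufficed, then (10) and Lemma 1(a) would give

$$\epsilon/\eta+\eta\ge(NB)^{-C_1}$$

for a constant $C_1$. This is false when $\eta=(NB)^{-C_2}$, with $C_2$ large, and $\epsilon\le\eta^2$.

For $N=2$, the optimal value is an average of entries of one robust step. This gives the bound on $Q$. □

### 5.2. Proof of Theorem 3(a)

We show that the affine images of $g$ generate the kernel $(x+y)^{-1/2}$, whatever the model.

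For $y\ge0$, put

$$\Psi(y)=g(z_0-y)-2g(z_0-y-1)+g(z_0-y-2).$$

This function is nonnegative, bounded and Lipschitz. It is integrable, because its integral telescopes and $g$ is Lipschitz on $(-\infty,z_0]$. It is not identically zero, because $g$ is not affine there. A change of variables gives

$$\int_0^\infty\Psi(sy)s^{-1/2}\,ds=c_0\,y^{-1/2},\qquad0<c_0<\infty.\tag{11}$$

Let $T$ be a large integer, and put $y_j=e^{-j/T}$ for $1\le j\le T^2$. Consider

$$H_{ij}=(y_i+y_j)^{-1/2}=(y_iy_j)^{-1/4}\,k\Big(\frac{i-j}T\Big),\qquad k(u)=\big(2\cosh(u/2)\big)^{-1/2}.$$

The beta integral and Stirling's formula give

$$\widehat k(\xi)=\pi^{-1/2}\,|\Gamma(1/4+\mathrm i\xi)|^2\ge ce^{-4|\xi|}.$$

For every real vector $a$, restricting the following integral to $|\xi|\le\pi T$ yields

$$\sum_{i,j}a_ia_jk\Big(\frac{i-j}T\Big)=\frac1{2\pi}\int\widehat k(\xi)\Big|\sum_ja_je^{\mathrm ij\xi/T}\Big|^2d\xi\ge e^{-CT}\|a\|^2.$$

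Since $y_j\le1$, the smallest eigenvalue of $H$ is at least $e^{-CT}$.

Now apply (11) at $y=y_i+y_j\in[2e^{-T},2]$. Restricting the integral to $[1/A,A]$ costs $O(e^TA^{-1/2})$. Replacing it by a Riemann sum of mesh $A^{-4}$ costs a further $O(A^{-3/2})$. Take $A=e^{C'T}$ with $C'$ large. The resulting error matrix has norm less than half the smallest eigenvalue of $c_0H$.

Each row of this approximation to $c_0H$ is a linear combination of rows

$$\big(g(z_0-l-sy_i+sx_j)\big)_j,\qquad x_j=-y_j,\quad l\in\{0,1,2\},$$

where $s$ runs over the grid. The number of these rows, their parameters, and the norm of the coefficient matrix are all $e^{O(T)}$. The matrix they form therefore has $T^2$ singular values of size at least $e^{-O(T)}$.

Thus $(T^2,e^{CT})$ is attainable. Lemma 4 with $T=\lfloor c\Lambda\rfloor$ proves (a). □

### 5.3. Proof of Theorem 3(b)

Here $g$ is a tempered distribution on $\mathbf R$. It is not a polynomial, since it is nonaffine and Lipschitz on a half-line. Hence its Fourier transform is not supported at the origin. As $g$ is real, there are $\xi_0>0$ and a smooth function $\chi$, supported in $(\xi_0,2\xi_0)$, with $\langle\widehat g,\chi\rangle\ne0$.

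For large $R$, use a smooth partition of unity to split $\chi$ into $O(R)$ pieces. Each piece is supported in an interval of length $\xi_0/(4R)$ and has $p$th derivative $O_p(R^p)$. One piece pairs with $\widehat g$ to give at least $c/R$ in absolute value. Let $\mathcal J$ be its support and $k$ its inverse Fourier transform. Then $h=g*k$ has spectrum in $\mathcal J$, and $|h(0)|\ge c/R$.

Put $s_i=1+i/R$ for $1\le i\le R$. The sets $s_i\mathcal J$ are separated by at least $\xi_0/(2R)$. Choose smooth cutoffs that equal one near $s_j\mathcal J$ and vanish near the other sets, with supports in a fixed bounded interval and $p$th derivatives $O_p(R^p)$. Let $k_j(-x)$ be their inverse Fourier transforms. Then

$$\iint g(s_ix-b)\,k(b)\,k_j(x)\,db\,dx=\int h(s_ix)k_j(x)\,dx=\begin{cases}h(0),&i=j,\\0,&i\ne j.\end{cases}\tag{12}$$

For every fixed $p$, the functions $k,k_j$ and their first derivatives are $O_p(R^p(1+|x|)^{-p})$. The function $g$ and its slopes grow polynomially. We can therefore truncate both integrals to $[-R^{C},R^{C}]$ and replace them by Riemann sums of mesh $R^{-C'}$, changing each entry of (12) by at most $R^{-3}$.

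Consider the matrix $\big(g(s_ix-b)\big)$, with rows indexed by $(i,b)$ and columns by $x$, where $b$ and $x$ run over the grids. We have multiplied it on both sides by matrices of norm $R^{O(1)}$, and obtained an $R\times R$ matrix whose singular values are all at least $c/R$.

Thus $(R,R^C)$ is attainable. Lemma 4 with $R=\lfloor\epsilon^{-c}\rfloor$ proves (b). □

## 6. Example: Power Divergences

The functions

$$\varphi_\alpha(r)=\frac{r^\alpha-1-\alpha(r-1)}{\alpha(\alpha-1)},$$

extended by continuity, join the likelihood model ($\alpha=0$), the entropy model ($\alpha=1$) and the constrained ellipsoidal model ($\alpha=2$). This family shows that the order in Theorem 3(a) cannot be raised.

**Theorem 4.** *Fix $\alpha\in\mathbf R$ and $\beta>0$ such that the model is nontrivial. As $\epsilon\to0$, we have $Q(\epsilon)=\Theta(\Lambda^2)$ if $\alpha<1$, and $Q(\epsilon)=\epsilon^{-\Theta(1)}$ if $\alpha\ge1$.*

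**Proof.** By Theorems 1 and 3 and §2.2, only the upper bound for $\alpha<1$ remains. It follows from a standard exponential-sum approximation.

Let $M_p(y)=(\mathbf E_fy^p)^{1/p}$, with $M_0$ the geometric mean. The divergence constraint reads $M_\alpha(r)\ge\kappa$, where $\kappa=(1+\alpha(\alpha-1)\beta)^{1/\alpha}$, or $\kappa=e^{-\beta}$ if $\alpha=0$. Nontriviality ensures $0<\kappa<1$. The point $r=\mathbf 1$ is strictly feasible. Lagrangian duality and the reverse Hölder inequality therefore give

$$\sigma(f,v)=\inf_{\mu>v_{\max}(f)}\big(\mu-\kappa M_p(\mu-v)\big),\qquad p=\frac\alpha{\alpha-1}<1.$$

The objective is at least $(1-\kappa)\mu$, and increasing $\mu$ by $\epsilon$ raises it by at most $\epsilon$. We may thus restrict $\mu$ to $[v_{\max}(f)+\epsilon,C]$. It then suffices to approximate $y^p$, or $\log y$ if $p=0$, within $c\epsilon$ on $[\epsilon,C]$.

We use the representations

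$$\Gamma(-p)\,y^p=\int_0^\infty\big(e^{-sy}-\mathbf 1_{\{p>0\}}\big)s^{-p-1}ds\quad(p\ne0),\qquad\log y=\int_0^\infty\frac{e^{-s}-e^{-sy}}s\,ds.$$

After the substitution $s=e^u$, each integrand is analytic in the strip $|\operatorname{Im}u|\le\pi/4$. It is bounded there by $\epsilon^{-C}e^{-c|\operatorname{Re}u|}$. For such an integrand, the trapezoidal rule with step $h$ has error $O(\epsilon^{-C}e^{-\pi^2/(2h)})$ (Trefethen and Weideman 2014, Theorem 5.1).

Take $h=c/\Lambda$ and discard the nodes with $|u|>C\Lambda$. The approximation is a constant plus a combination of $O(\Lambda^2)$ exponentials $e^{-sy}$. Since

$$\mathbf E_fe^{-s(\mu-v)}=e^{-s\mu}\,\mathbf E_fe^{sv},$$

one product per node serves every row and every $\mu$. □

## 7. Concluding Remarks

The logarithmic overhead of Nilim and El Ghaoui holds when the nominal step reads every entry. No nontrivial model of the form (2) preserves it when the nominal step is available only as a subroutine. The best possible overhead is then of order $\log^2(1/\epsilon)$, and their likelihood model achieves it. Their entropy model needs $\epsilon^{-1/4+o(1)}$ products in the worst case, although it remains inexpensive when $\log(1/p_{\min})$ is small, where $p_{\min}$ is the least nonzero probability.

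We have not determined the logarithmic factors in Theorem 1, the best exponents in Theorem 3(b), or the dependence on $\beta$. Our multistage bounds concern finite horizons with stage-dependent costs, and we make no claim about the optimal total count for the discounted problem.

## Appendix A. Proof of Lemma 3

Let $a\le1\le b\le\infty$ be the endpoints of the domain of $\varphi$. If $a=1$ or $b=1$, then $\mathcal P(f)=\{f\}$ and the model is trivial. So $a<1<b$.

The function

$$m(r)=\frac{\varphi(r)-\beta}{r-1}$$

is locally Lipschitz and strictly increasing on each of $(a,1)$ and $(1,b)$. Its ranges on these intervals have the forms $(m_-,\infty)$ and $(-\infty,m_+)$, respectively.

**Case 1: $m_+\le m_-$.** Choose a real $\tau\in[m_+,m_-]$. Then $\varphi(r)\le\beta+\tau(r-1)$ on $(a,b)$, and also at its finite endpoints because $\varphi$ is closed. Given $\mathbf E_fr=1$, the divergence constraint is therefore equivalent to $a\le r\le b$.

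If $b=\infty$, the model is trivial. Otherwise, take

$$z_1=z_2=\sigma_0=0,\qquad z_0=q=1,\qquad w_1=w_2=\tfrac12,\qquad g(z)=\max\{az,bz\}.$$

Clearly $\sigma\le\sum_ju_jg(y_j)$. For equality, choose the maximizing ratio $a$ or $b$ at each $y_j$. Normalization requires a ratio $1+O(t)$ at the other two states, which is feasible for small $t$.

**Case 2: $m_-<m_+$.** A convex function has a second-order Taylor expansion almost everywhere in the interior of its domain. Locally Lipschitz maps send null sets to null sets. We can therefore choose $a<r_1<1<r_2<b$ such that $m(r_1)=m(r_2)$ and $\varphi$ has such an expansion at both points.

The chord of $\varphi$ between $r_1$ and $r_2$ passes through $(1,\beta)$. Hence there are positive weights with

$$\sum_kw_k=\sum_kw_kr_k=1,\qquad\sum_kw_k\varphi(r_k)=\beta.$$

Put $z_k=\varphi'(r_k)$. Since $\varphi(1)<\beta$, we have $z_1<z_2$. With $\varphi^*(z)=\sup_{r\ge0}(rz-\varphi(r))$, set

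$$z_0=z_2,\qquad\kappa=\sum_kw_k\varphi^*(z_k),\qquad g=\varphi^*-\kappa,\qquad\sigma_0=\beta+\kappa.$$

*Proof of (i).* For $z\le z_2$, the supremum defining $\varphi^*(z)$ is attained at some $r(z)\in[0,r_2]$. Under power growth, it is attained for every $z$. Comparison with $r=1$ shows that

$$\varphi(r(z))\le(r(z)-1)z.$$

In both situations there is therefore a $q\ge1$ such that, on $\mathcal D$,

$$1+r(z)+\varphi(r(z))\le C(1+|z|)^q.\tag{13}$$

As $r(z)$ is a subgradient of $g$ at $z$, the slope bounds follow.

If $g$ were affine on $(-\infty,z_2]$, its slope would be $r_1$. Letting $z\to-\infty$ in $\varphi(r)\ge rz-\varphi^*(z)$ would then give $\varphi(r)=\infty$ for all $r<r_1$. This contradicts $r_1>a$.

*Proof of (ii).* For every feasible $r$, the Fenchel–Young inequality gives

$$\mathbf E_f(rv)\le\beta+\mathbf E_f\varphi^*(v)=\sigma_0+\sum_ju_jg(y_j).$$

For the reverse inequality, put $\rho=tB^q$. Use the ratio $r(y_j)$ at value $y_j$, and the ratio $r_k+d_k$ at value $z_k$, where

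$$(1-t)\sum_kw_kd_k=t-\sum_ju_jr(y_j),$$

$$(1-t)\sum_kw_kz_kd_k=t\beta-\sum_ju_j\varphi(r(y_j))-C_1\rho^2.$$

This system is nonsingular because $z_1\ne z_2$. If $t\le1/2$ and $C_1\rho\le1$, then (13) gives $|d_k|\le C_2\rho$, with $C_2$ independent of $C_1$. For small $\rho$, the perturbed ratios lie in $(a,b)$, and the Taylor expansions give

$$0\le E:=(1-t)\sum_kw_k\big(\varphi(r_k+d_k)-\varphi(r_k)-z_kd_k\big)\le C_3\rho^2.$$

Here $C_3$ is also independent of $C_1$, so we may take $C_1=C_3$.

The first equation gives $\mathbf E_fr=1$. The second gives $\mathbf E_f\varphi(r)=\beta-C_1\rho^2+E\le\beta$. Thus $r$ is feasible, and its objective value is

$$\mathbf E_f\varphi(r)+\mathbf E_f\varphi^*(v)-E=\sigma_0+\sum_ju_jg(y_j)-C_1\rho^2.\qquad□$$

## References

Ahmadi-Javid, A. 2012. Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.* **155** 1105–1123.

Ben-Tal, A., D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. 2013. Robust solutions of optimization problems affected by uncertain probabilities. *Management Sci.* **59** 341–357.

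Beylkin, G., L. Monzón. 2010. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* **28** 131–149.

Choromanski, K., et al. 2021. Rethinking attention with Performers. *Proc. ICLR*.

Cygan, M., M. Mucha, K. Węgrzycki, M. Włodarczyk. 2019. On problems equivalent to (min,+)-convolution. *ACM Trans. Algorithms* **15**(1).

Derman, E., M. Geist, S. Mannor. 2021. Twice regularized MDPs and the equivalence between robustness and regularization. *Proc. NeurIPS*.

Hau, J. L., M. Petrik, M. Ghavamzadeh. 2023. Entropic risk optimization in discounted MDPs. *Proc. AISTATS*.

Ho, C. P., M. Petrik, W. Wiesemann. 2022. Robust phi-divergence MDPs. arXiv:2205.14202.

Ho, C. P., M. Petrik, W. Wiesemann. 2026. Efficient algorithms for robust Markov decision processes with s-rectangular ambiguity sets. arXiv:2602.05591.

Iyengar, G. 2005. Robust dynamic programming. *Math. Oper. Res.* **30** 257–280.

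Megow, N., C. Stein, J. Verschae. 2026. Distributionally robust search: The power of information and the limits of moments. arXiv:2611.04559.

Nilim, A., L. El Ghaoui. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* **53** 780–798.

Simchowitz, M., A. El Alaoui, B. Recht. 2018. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. STOC*.

Sun, X., D. P. Woodruff, G. Yang, J. Zhang. 2021. Querying a matrix through matrix-vector products. *ACM Trans. Algorithms* **17**(4).

Trefethen, L. N., J. A. C. Weideman. 2014. The exponentially convergent trapezoidal rule. *SIAM Rev.* **56** 385–458.
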